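# Attack Reversal Captures Abstract Dialectical Frameworks

Claude

*Autonomous unpublished manuscript*

## Abstract

ABA⁺ adds preferences to Assumption-Based Argumentation by reversing attacks. We determine the expressive power of this mechanism for finite flat frameworks satisfying Weak Contraposition: these frameworks and Abstract Dialectical Frameworks (ADFs) simulate each other in polynomial time. Up to auxiliary symbols, a single translation in each direction preserves complete, preferred, grounded and ideal semantics, and matches stable extensions with two-valued models. One preference between two assumptions suffices to simulate any ADF. We derive the exact complexity of acceptance in this class under complete, preferred, grounded and stable semantics. We also prove, with no complexity-theoretic hypothesis, that flat frameworks which discard attacks can need size $2^{n^{\Omega(1)}}$ to simulate, in the same sense, an ABA⁺ framework of size $n$. This holds even under full contraposition and a total preorder.

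## 1 Introduction

When an argument attacks a more preferred one, most formalisms, including ASPIC⁺ [17], discard the attack. ABA⁺, introduced by Čyras and Toni [8] as an extension of Assumption-Based Argumentation (ABA) [4], reverses it. They identify a condition on rules, Weak Contraposition, under which flat frameworks keep the familiar properties of Abstract Argumentation (AA) [10].

Their examples show that reversal and discarding can disagree. They leave open whether other mappings would reduce ABA⁺ to ASPIC⁺ or to Preference-based Argumentation Frameworks (PAFs) [2], how ABA⁺ relates to Abstract Dialectical Frameworks (ADFs) [6, 7], and how hard its reasoning problems are. Each of these asks what reversal adds to argumentation. The following example suggests the answer.

**Example 1 (Concert).** A concert is cancelled only if both of its stages are unusable. One floods in wet weather, and the other is a fire risk in dry weather. Take assumptions $w$ (wet), $d$ (dry) and $c$ (the concert goes ahead), two further assumptions $\mu<\tau$, and rules

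$$\overline w\leftarrow d,\qquad \overline d\leftarrow w,\qquad \overline c\leftarrow\mu,w,d,\qquad \overline\tau\leftarrow\mu,w,d,\qquad \overline\mu\leftarrow w,d.$$

The attack on $\tau$ is reversed. Thus $\{\tau\}$ attacks $\{\mu,w,d\}$ without attacking any of its members, and the grounded extension is $\{\tau,c\}$. The concert is accepted while the weather stays undecided. If the attack is discarded, the grounded extension is $\{\tau\}$.

This is reasoning by cases, which is also the basis of ADF semantics: a statement is accepted when its acceptance condition holds however the undecided statements are settled. We show that the resemblance is an equivalence. **Finite flat ABA⁺ frameworks satisfying Weak Contraposition and ADFs simulate each other in polynomial time** (Theorem 2). Simulation allows auxiliary symbols and is defined in section 3.

Earlier abstract accounts of ABA⁺ [3, 9] list sets of assumptions explicitly and can be exponentially large. Our translation takes $n$ assumptions to $3n$ statements, with polynomial-size circuits as acceptance conditions. It rests on a Repair Lemma, which turns Weak Contraposition into a polynomial-time algorithm. The translation back uses just one preference. In contrast, no polynomial-size simulation by flat frameworks that discard attacks exists (Theorem 12).

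Section 2 gives background and section 3 states the main theorem. Section 4 proves the Repair Lemma, and sections 5 and 6 give the translations. Section 7 treats complexity and succinctness. We compare with earlier work in section 8 and conclude in section 9. Two longer proofs are in Appendix A.

## 2 Background

All frameworks in this paper are finite.

### 2.1 ABA⁺

Following [8], an *ABA⁺ framework* consists of:

- a set $\mathcal L$ of sentences and a set of rules $\varphi_0\leftarrow\varphi_1,\dots,\varphi_m$, with $m\ge0$;
- a non-empty set $\mathcal A\subseteq\mathcal L$ of assumptions, each $\alpha$ having a contrary $\overline\alpha\in\mathcal L$;
- a transitive relation $\le$ on $\mathcal A$, with strict part $<$.

We write $A\vdash\varphi$ if $\varphi$ has a deduction tree whose set of assumption leaves, its *support*, is exactly $A$. The set $\mathit{Cn}(X)$ consists of the sentences deducible with support contained in $X$. We assume throughout that frameworks are *flat*: $\mathit{Cn}(X)\cap\mathcal A=X$ for all $X\subseteq\mathcal A$.

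A deduction $A\vdash\overline\beta$ against $\beta$ is *inverted* if $\alpha<\beta$ for some $\alpha\in A$, and *normal* otherwise. For $X,B\subseteq\mathcal A$:

- $X^+$ is the set of $\beta$ such that $X$ contains the support of a normal deduction against $\beta$;
- $X\leadsto_r B$ means that $B$ contains the support of an inverted deduction against a member of $X$;
- $X$ *attacks* $B$ if $X^+\cap B\ne\emptyset$ (a normal attack) or $X\leadsto_r B$ (a reverse attack).

Both kinds of attack are monotone in $X$ and $B$. Both are decidable in polynomial time [15, 16]. Indeed, $\beta\in X^+$ iff $\overline\beta\in\mathit{Cn}(\{\alpha\in X:\alpha\not<\beta\})$. Also, $X\leadsto_r B$ iff some $\alpha\in B$ is reachable from $\overline\gamma$, for some $\gamma\in X$ with $\alpha<\gamma$, by passing from head to body in rules whose bodies lie in $\mathit{Cn}(B)$.

A set $S$ is *conflict-free* if it does not attack itself. It *defends* $A$ if it attacks every set attacking $A$. Put $\mathit{Def}(S)=\{\alpha:S\text{ defends }\{\alpha\}\}$. Dropping the prefix "$<$" used in [8], we call $S$:

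- *admissible* if it is conflict-free and defends itself;
- *complete* if it is admissible and contains every set it defends;
- *preferred* if it is maximally admissible;
- *stable* if it is conflict-free and attacks $\{\beta\}$ for all $\beta\notin S$;
- *grounded* if it is the intersection of the complete sets;
- *ideal* if it is maximal among the admissible sets contained in all preferred sets.

**Axiom 1 (Weak Contraposition, WCP).** For every inverted deduction $A\vdash\overline\beta$, some minimal element $\alpha$ of $\{\alpha'\in A:\alpha'<\beta\}$ satisfies $\overline\alpha\in\mathit{Cn}((A\setminus\{\alpha\})\cup\{\beta\})$.

The stronger axiom of *Contraposition* requires this conclusion for every deduction $A\vdash\overline\beta$ and every $\alpha\in A$.

A *discarding framework* has the same syntax and definitions of semantics, but only normal attacks count (cf. [12]). Its complete sets are the conflict-free fixed points of its defence operator, which is

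$$S\mapsto\mathcal A\setminus(\mathcal A\setminus S^+)^+.\tag{1}$$

Flat ABA frameworks, and hence AA frameworks, are special cases.

### 2.2 Abstract Dialectical Frameworks

An *ADF* [6, 7] has a non-empty set $N$ of statements. Each $s\in N$ has a Boolean function $C_s$ of the statements as its *acceptance condition*, given by a formula or a circuit.

The *literals* are $s^1$ and $s^0$, read "$s$ is true" and "$s$ is false". The complement of a literal $l$ is $-l$. An *interpretation* is a consistent set of literals, and is *total* if it decides every statement. Put

$$\Gamma(v)=\{s^b: C_s(x)=b\text{ for every total }x\supseteq v\}.$$

This is a monotone operator on interpretations. An interpretation $v$ is *admissible* if $v\subseteq\Gamma(v)$ and *complete* if $v=\Gamma(v)$. A *two-valued model* is a total complete interpretation.

The *preferred* interpretations are the maximal complete ones, and the *grounded* interpretation is the least complete one. The *ideal* interpretation is the greatest complete one below all preferred ones; it is the union of the admissible interpretations below them all.

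## 3 Simulation

The *atoms* of a framework are its assumptions or, for an ADF, its literals. Its *outcomes* are its complete sets or interpretations. We call a two-valued model a *stable* outcome. (The different notion of an ADF stable model is not used here.)

Consider ADFs, discarding frameworks and ABA⁺ frameworks satisfying WCP. In all three, the preferred outcomes are the maximal ones, the grounded outcome is the least, and the ideal outcome is the greatest below all preferred ones. Stable outcomes are preferred. For ABA⁺ these facts are from [8], and they also follow from Lemma 5 by the usual arguments.

**Definition 1.** Assign to each atom $a$ of $F$ a set $r(a)$ of atoms of $G$, its *representatives*, and put $\pi(E)=\{a:r(a)\cap E\neq\emptyset\}$. Then $G$ **simulates** $F$ if $\pi$ maps outcomes of $G$ to outcomes of $F$, and there is a $\subseteq$-monotone map $\iota$ in the other direction such that

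$$\pi(\iota(S))=S,\qquad E\subseteq\iota(\pi(E)),\qquad S\text{ is stable}\iff\iota(S)\text{ is stable}$$

for all outcomes $S$ of $F$ and $E$ of $G$.

So $\pi$ forgets auxiliary symbols, and $\iota(S)$ is the largest outcome representing $S$.

**Proposition 1.** *Simulations compose. If $G$ simulates $F$, then $\pi$ maps the complete outcomes of $G$ onto those of $F$. It restricts to a bijection for each of preferred, stable, grounded and ideal semantics.*

*Proof.* Composition and surjectivity are immediate. Note that $E\subseteq\iota(S)$ iff $\pi(E)\subseteq S$.

If $E$ is maximal and $\pi(E)\subseteq S$, then $E=\iota(S)$. Hence $\pi(E)$ is maximal and $E=\iota(\pi(E))$. If $S$ is maximal and $\iota(S)\subseteq E$, then $\pi(E)=S$, so $E=\iota(S)$. This gives the bijection for preferred outcomes, and therefore for stable ones.

The least outcome of $G$ lies below every $\iota(S)$, so its image is least. Finally, $E$ lies below all preferred outcomes iff $\pi(E)$ does, so $\iota$ maps the ideal outcome to the ideal outcome. ∎

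Our main result is the following.

**Theorem 2.** *Consider these four classes:*

*(a) finite flat ABA⁺ frameworks satisfying WCP;*

*(b) the frameworks in (a) whose preference relation is a single pair;*

*(c) ADFs with circuits as acceptance conditions;*

*(d) ADFs with propositional formulas as acceptance conditions.*

*From a member of any of these classes one can compute, in polynomial time, a member of any other that simulates it, together with the representatives. In (b), the single pair may be replaced by a total preorder with two levels.*

WCP cannot simply be dropped from (a). Every ADF has a complete interpretation, whereas [8] exhibits a flat framework without complete sets.

## 4 Weak Contraposition and Repair

In this section and in section 5.1 we fix a framework $F$ that satisfies WCP and has $n$ assumptions.

**Lemma 3 (Exchange).** *If $\{\gamma\}\leadsto_r C$, then some $\alpha\in C$ satisfies $\alpha<\gamma$ and $\alpha\in((C\setminus\{\alpha\})\cup\{\gamma\})^+$.*

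*Proof.* Apply WCP to an inverted deduction against $\gamma$ with support in $C$. The resulting deduction against $\alpha$ is normal. Indeed, $\gamma\not<\alpha$, and any other member of its support below $\alpha$ would contradict the minimality of $\alpha$. ∎

It follows that $S$ attacks $\{\alpha\}$ iff $\alpha\in S^+$, and that $S$ is conflict-free iff $S\cap S^+=\emptyset$. Define

$$\Delta(S,U)=\{\alpha\in\mathcal A: S\leadsto_r B\text{ for every }B\subseteq U\text{ with }\alpha\in B^+\}.$$

This set shrinks as $U$ grows, and $\mathit{Def}(S)=\Delta(S,\mathcal A\setminus S^+)$.

The next lemma removes all reverse attacks inside a set $X$. It keeps every subset that answers the normal attacks from $X$ by reversal, although the algorithm never identifies these subsets.

**Lemma 4 (Repair).** *There is a map $\rho$ on sets of assumptions, computable in polynomial time from $F$ and $X$, such that:*

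*(i) $\rho(X)\subseteq X$ and $\rho(X)\not\leadsto_r\rho(X)$;*

*(ii) if $\rho(X)\ne X$, then $\rho(X)^+\cap X\neq\emptyset$;*

*(iii) if $S\subseteq X$ and $S\subseteq\Delta(S,X)$, then $S\subseteq\rho(X)$.*

*Proof.* Start with $Y=X$. As long as $Y\leadsto_r Y$, perform the following round.

1. Set $C=Y$.
2. While $Y\leadsto_r C$, find the first pair $\alpha\in C$, $\gamma\in Y$ (in a fixed enumeration) with $\alpha<\gamma$ and $\alpha\in((C\setminus\{\alpha\})\cup\{\gamma\})^+$. Replace $C$ by $(C\setminus\{\alpha\})\cup\{\gamma\}$.
3. Delete from $Y$ the last $\alpha$ found.

Let $\rho(X)$ be the final $Y$.

The required pairs exist by Lemma 3, and each round makes at least one replacement. Give $\alpha$ the weight $1+|\{\beta:\alpha<\beta\}|$. Every replacement lowers the total weight of $C$, which is at most $n^2$. There are at most $n$ rounds, so the running time is polynomial.

Item (i) follows from the stopping condition. Just before $\alpha$ is deleted, we have

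$$C\subseteq Y\setminus\{\alpha\},\qquad \alpha\in C^+,\qquad Y\not\leadsto_r C.$$

Applied to the last round, this gives (ii). For (iii), suppose $S\subseteq Y$ at the start of a round. Then $S\not\leadsto_r C$, so $\alpha\notin\Delta(S,X)$ and hence $\alpha\notin S$. Thus $S\subseteq Y$ throughout. ∎

As a first application, we obtain the fixed-point description of the semantics. It includes the Fundamental Lemma of [8] for finite frameworks.

**Lemma 5.** *A set $S$ is admissible iff it is conflict-free and $S\subseteq\mathit{Def}(S)$. In that case $S\cup\{\beta\}$ is admissible for every $\beta\in\mathit{Def}(S)$. The complete sets are the conflict-free fixed points of $\mathit{Def}$, and $S$ is stable iff $S^+=\mathcal A\setminus S$.*

*Proof.* The condition is clearly necessary for admissibility. Assume it holds, take any $\beta\notin S^+$, and put $X=S\cup\{\beta\}$. As $X\cap S^+=\emptyset$, we have $S\subseteq\Delta(S,X)$, so $S\subseteq\rho(X)$. If $\rho(X)\ne X$, then $\rho(X)=S$, contradicting Lemma 4(ii). Hence $X\not\leadsto_r X$, and in particular $\{\beta\}\not\leadsto_r S$.

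So every set that reverse-attacks $S$ meets $S^+$. Normal attacks are answered because $S\subseteq\mathit{Def}(S)$. Thus $S$ is admissible.

Now let $\beta\in\mathit{Def}(S)$. Then $\beta\notin S^+$, since otherwise $S$ would attack itself. By the above, $S$ does not attack $X=S\cup\{\beta\}$. So $X^+$ is disjoint from $\mathit{Def}(S)$, which contains $X$. Therefore $X$ is conflict-free and $X\subseteq\mathit{Def}(X)$.

The last two claims follow from the definitions and Lemma 3, since defending a set entails defending each of its singletons. ∎

## 5 From ABA⁺ to ADFs

### 5.1 Circuits

An acceptance condition sees only a total extension of the current interpretation, and cannot tell which of the true statements were actually accepted. The map $\rho$ lets it evaluate attacks without that information.

**Definition 2.** The ADF $D_F$ has statements $\alpha,\alpha',\alpha''$ for each $\alpha\in\mathcal A$. Write a total interpretation as a triple $(X,X',B)$ of subsets of $\mathcal A$, recording the true statements of the three kinds. The conditions are:

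- $C_{\alpha'}=1$ iff $\alpha\in X$;
- $C_{\alpha''}=1$ iff $X\neq X'$;
- $C_\alpha=0$ iff $\alpha\in\rho(X)^+$, or all of $B\subseteq X'$, $\alpha\in B^+$ and $X\not\leadsto_r B$ hold.

These conditions are decidable in polynomial time, so circuits for them can be constructed in polynomial time.

**Theorem 6.** *The map $v\mapsto\{\alpha:\alpha^1\in v\}$ is an order isomorphism from the complete interpretations of $D_F$ to the complete sets of $F$. It matches two-valued models with stable sets. In particular, $D_F$ simulates $F$.*

*Proof.* Given $v$, let $S=\{\alpha:\alpha^1\in v\}$ and $U=\{\alpha:\alpha^0\notin v\}$. The equation $v=\Gamma(v)$ holds on the auxiliary statements exactly when:

- each $\alpha'$ has the same status as $\alpha$; and
- all $\alpha''$ are false if $S=U$, and all are undecided if $S\neq U$.

For $S\subseteq U$, call the resulting interpretation $v(S,U)$. We claim that it is complete iff $S$ is complete in $F$ and $U=\mathcal A\setminus S^+$.

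*Case $S=U$.* The only total extension is $(S,S,\emptyset)$. Since $\emptyset^+\subseteq\rho(S)^+$, the interpretation is complete iff $\rho(S)^+=\mathcal A\setminus S$. By Lemma 4(ii), this equation forces $\rho(S)=S$. The equation $S^+=\mathcal A\setminus S$ does so too, because $\rho(S)^+\subseteq S^+$. The two are therefore equivalent, and $v(S,S)$ is complete iff $S$ is stable.

*Case $S\ne U$.* The total extensions are the triples with $S\subseteq X\subseteq U$, $S\subseteq X'\subseteq U$ and $B$ arbitrary. Let $T$ and $O$ be the sets of unprimed statements that $\Gamma(v(S,U))$ makes true and false, respectively. The extensions $(S,U,B)$ show that $T\subseteq\Delta(S,U)$. The extension $(S,S,\emptyset)$ shows that $O\subseteq S^+$. We next prove

$$S\subseteq\Delta(S,U)\ \Longrightarrow\ T=\Delta(S,U)\text{ and }O=S^+.\tag{2}$$

Take any total extension $(X,X',B)$. Lemma 4 gives $S\subseteq\rho(X)\subseteq U$. Hence $C_\alpha=0$ for every $\alpha\in S^+$.

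Now let $\alpha\in\Delta(S,U)$. If $\alpha\in\rho(X)^+$, then $S\leadsto_r\rho(X)$, so $\rho(X)\leadsto_r\rho(X)$, contrary to Lemma 4(i). If $B\subseteq X'$ and $\alpha\in B^+$, then $S\leadsto_r B$, so $X\leadsto_r B$. Thus $C_\alpha=1$, which proves (2).

If $v(S,U)$ is complete, then $S=T\subseteq\Delta(S,U)$. By (2), $U=\mathcal A\setminus S^+$ and $S=\mathit{Def}(S)$. Since $S\subseteq U$, the set $S$ is conflict-free, hence complete. Conversely, if $S$ is complete and $U=\mathcal A\setminus S^+$, then (2) gives $T=S$ and $O=\mathcal A\setminus U$. This proves the claim.

The inverse map $S\mapsto v(S,\mathcal A\setminus S^+)$ is monotone. Indeed, $S^+$ grows with $S$, and the $\alpha''$ are decided only when $S$ is stable, hence maximal. ∎

### 5.2 Formulas

The two remaining translations share a design. They store an admissible interpretation of an ADF, and then compute its iterates under $\Gamma$ in successive layers.

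**Lemma 7.** *Let $D$ be an ADF with $n$ statements. Suppose that the outcomes of $G$ are exactly the sets $E_v$, for $v$ admissible in $D$, where $E_v$ is monotone in $v$ and is stable iff $v$ is total. If representatives are chosen so that $\pi(E_v)=\Gamma^n(v)$, then $G$ simulates $D$.*

*Proof.* The chain $v\subseteq\Gamma(v)\subseteq\cdots$ consists of sets of size at most $n$, so $\Gamma^n(v)$ is complete. For complete $u$, put $\iota(u)=E_u$. Then $\pi(\iota(u))=u$ and $E_v\subseteq E_{\Gamma^n(v)}=\iota(\pi(E_v))$. ∎

**Proposition 8.** *From an ADF with circuits one can compute, in polynomial time, an ADF with formulas that simulates it.*

The proof is in Appendix A.

## 6 From ADFs to ABA⁺

Let $D$ be an ADF with $n$ statements, whose conditions are circuits with gates of fan-in at most two.

**Definition 3.** The framework $F_D$ has the following assumptions, each with a fresh contrary:

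- $\mu$ and $\tau$, with $\mu\le\tau$ as the only preference;
- a *commitment* $[l,i]$ for each literal $l$ and $0\le i\le n$;
- a *probe* $\langle l,i\rangle$ for each literal $l$ and $0\le i<n$.

For each $i<n$, gate $g$ and bit $b$ there is a sentence $g_i^b$. An input gate $s$ has the rules $s_i^b\leftarrow\langle s^b,i\rangle$. Any other gate $g$, with predecessors $h_1,\dots,h_k$, has the rule

$$g_i^{\,g(b_1,\dots,b_k)}\leftarrow (h_1)_i^{b_1},\dots,(h_k)_i^{b_k}$$

for each choice of bits. Write $\mathit{out}_i(s^b)$ for $g_i^b$, where $g$ is the output gate of $C_s$. The remaining rules, for all $l$ and $i<n$, are:

- (R1) $\overline{[l,0]}\leftarrow[-l,0]$;
- (R2) $\overline{\langle l,i\rangle}\leftarrow[-l,i]$;
- (R3) $\overline{[l,0]}\leftarrow\mu,\mathit{out}_0(-l)$ and $\overline{[l,i+1]}\leftarrow\mu,\mathit{out}_i(-l)$;
- (R4) $\overline\tau\leftarrow\mu,\langle l,i\rangle,\langle -l,i\rangle$;
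- (R5) $\overline\mu\leftarrow\langle l,i\rangle,\langle -l,i\rangle$.

The representative of $l$ is $[l,n]$.

A commitment says that $l$ is established at layer $i$, and a probe that $l$ is still possible there. Rule (R3) objects to a commitment by evaluating a circuit on probes. Reversing (R4) disposes of the objections that use contradictory probes.

The framework is flat and computable in polynomial time. Its only inverted deductions are those of (R4), so (R5) ensures WCP. The same is true if all assumptions other than $\tau$ are made equivalent and placed below $\tau$, and the attacks are then unchanged.

For a set $E$ of assumptions, put $v_i(E)=\{l:[l,i]\in E\}$.

**Lemma 9.** *Let $E$ be a set of assumptions and $i<n$.*

*(i) Suppose $\tau\in E$, $\mu\notin E^+$ and $v_i(E)$ is consistent. Then $l\in\Gamma(v_i(E))$ iff $E$ attacks $\{\mu\}\cup P$ whenever $P\vdash\mathit{out}_i(-l)$.*

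*(ii) $\mu\in\mathit{Def}(E)$ iff each $v_j(E)$ with $j<n$ meets every complementary pair of literals.*

*(iii) $\langle l,i\rangle\in\mathit{Def}(E)$ iff $[-l,i]\in E^+$.*

*Proof.* For (i), identify the probes of layer $i$ with their literals. The set $E$ reverse-attacks $\{\mu\}\cup P$ iff $P$ is inconsistent. It attacks this set normally iff $P$ contradicts $v_i(E)$. So there is no attack iff $P$ is contained in a total interpretation $x\supseteq v_i(E)$.

By induction on gates, the probes of a total $x$ derive $g_i^b$ iff $g$ has value $b$ on $x$. Hence, for $l=s^b$, an unattacked set of the stated form exists iff $C_s(x)\ne b$ for some total $x\supseteq v_i(E)$. This proves (i).

The bodies of (R5) and (R2) omit $\mu$, so they cannot be reverse-attacked. This gives (ii) and (iii). ∎

**Theorem 10.** *$F_D$ simulates $D$.*

*Proof.* For admissible $v$ that is not total, let

$$E_v=\{\tau\}\cup\{[l,i]:i\le n,\ l\in\Gamma^i(v)\}\cup\{\langle l,0\rangle:l\in v\}.$$

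A total admissible $v$ satisfies $v=\Gamma(v)$. In that case let $E_v$ consist of $\tau$, $\mu$, and all commitments and probes whose literal is in $v$.

Then $E_v$ is monotone in $v$, and $\pi(E_v)=\Gamma^n(v)$. We check the other hypotheses of Lemma 7.

*Each $E_v$ is complete, and is stable iff $v$ is total.* If $v$ is total, its probes derive $\mathit{out}_i(l)$ exactly for $l\in v$. By the rules, $E_v^+$ is the complement of $E_v$, so $E_v$ is stable.

If $v$ is not total, then $\mu\notin E_v$ and

$$E_v^+=\{[-l,0]:l\in v\}\cup\{\langle -l,i\rangle:i<n,\ l\in\Gamma^i(v)\}.$$

Thus $E_v$ is conflict-free. It is not stable, because it neither contains nor attacks $\mu$. It defends the unattacked assumption $\tau$. By Lemma 9:

- it does not defend $\mu$;
- it defends $[l,0]$ iff $l\in v\cap\Gamma(v)=v$;
- it defends $[l,i+1]$ iff $l\in\Gamma^{i+1}(v)$;
- it defends $\langle l,i\rangle$ iff $i=0$ and $l\in v$.

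So $\mathit{Def}(E_v)=E_v$, and Lemma 5 applies.

*Every complete set $E$ is some $E_v$.* We have $\tau\in E$, and $v=v_0(E)$ is consistent by (R1).

Suppose $\mu\in E^+$. Then $\mu\notin E$, and $E$ contains two probes $\langle l,i\rangle$ and $\langle -l,i\rangle$. By Lemma 9(iii), $E$ attacks both $[l,i]$ and $[-l,i]$. Without $\mu$ it can do so only through (R1). This forces $i=0$ and $l,-l\in v$, a contradiction.

Hence $\mu\notin E^+$. Lemma 9(i) now gives $v\subseteq\Gamma(v)$ and, inductively, $v_i(E)=\Gamma^i(v)$ for all $i\le n$. By Lemma 9(ii), $\mu\in E$ iff $v$ is total.

If $v$ is not total, the only commitments attacked by $E$ are the $[-l,0]$ with $l\in v$. Lemma 9(iii) then gives $E=E_v$.

If $v$ is total, (R2) excludes all probes whose literal is outside $v$. The probes of $v$ at layer $0$ are in $E$ by (R1) and Lemma 9(iii). If those at layer $i<n-1$ are in $E$, then (R3) gives $[-l,i+1]\in E^+$ for all $l\in v$. So those at layer $i+1$ are in $E$ as well, and again $E=E_v$. ∎

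*Proof of Theorem 2.* Theorem 6 translates (a) into (c), and Proposition 8 translates (c) into (d). Theorem 10 translates (d) into either version of (b), which is contained in (a). Simulations compose. ∎

## 7 The Cost of Reversal

### 7.1 Complexity

A sentence is *credulously* accepted under a semantics if it lies in $\mathit{Cn}(S)$ for some extension $S$. It is *sceptically* accepted if this holds for all extensions.

**Theorem 11.** *For finite flat ABA⁺ frameworks promised to satisfy WCP, acceptance is complete for the classes below. Hardness holds with a single preference, and also with a two-level total preorder.*

| Semantics | Credulous | Sceptical |
|---|---|---|
| complete | $\Sigma_2^p$ | coNP |
| preferred | $\Sigma_2^p$ | $\Pi_3^p$ |
| grounded | coNP | coNP |
| stable | NP | coNP |

*Proof.* Strass and Wallner [18] prove this table for acceptance of a statement in ADFs with formulas, with two-valued models in the last row. (Our $\Gamma$ is their ultimate operator.) Theorem 10 and Proposition 1 transfer hardness.

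Attacks are decidable in polynomial time, so stability is in P and admissibility is in coNP. This settles the last row. For credulous complete or preferred acceptance, guess an admissible set deriving the query. To refute sceptical preferred acceptance, guess a set not deriving the query and check in $\Pi_2^p$ that it is maximally admissible.

By Lemma 5, the grounded set is the least fixed point of $\mathit{Def}$. It therefore fails to derive the query iff some $S$ with $\mathit{Def}(S)\subseteq S$ fails to do so. Such an $S$ is certified by giving, for each $\alpha\notin S$, an attacker of $\{\alpha\}$ that $S$ does not attack. So grounded acceptance, which equals sceptical complete acceptance, is in coNP. ∎

### 7.2 Succinctness

The gap between reversal and discarding does not depend on conjectures about complexity classes. Nor does it disappear under full Contraposition.

**Theorem 12.** *There are flat ABA⁺ frameworks $F_m$ of size polynomial in $m$, satisfying Contraposition and with a three-level total preorder, such that every flat discarding framework simulating $F_m$ has size*

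$$2^{\Omega((m/\log m)^{1/3})}.$$

*Moreover, grounded acceptance is coNP-complete for flat ABA⁺ frameworks satisfying Contraposition with such preorders.*

The proof, in Appendix A, extracts a monotone circuit for the clique problem from any simulation.

## 8 Comparison

### 8.1 AA, PAFs and ASPIC⁺

The effect in Example 1, where a reverse attack defends an unrelated assumption, is the one used in [8] to distinguish ABA⁺ from particular mappings into PAFs and ASPIC⁺. Theorem 12 covers all simulations. It applies to flat ABA, to AA, and hence to PAFs and finite ASPIC⁺ defeat graphs, measured by the size of the graph.

Bao, Čyras and Toni [3] map frameworks satisfying WCP to AA frameworks whose arguments are sets of assumptions. Heyninck, Pardo and Straßer [12] eliminate reverse attacks by adding a conjunction for every finite set of assumptions, which yields non-flat frameworks. Both constructions can be exponential. For non-flat ABA without preferences, Lehtonen et al. [14] exclude polynomial-size instantiations unless the polynomial hierarchy collapses.

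### 8.2 Set-to-Set Attacks and Complexity

Dimopoulos et al. [9] introduce hyper argumentation frameworks to represent ABA⁺ without assuming WCP, and settle the complexity of several ABA⁺ semantics. Theorem 2 shows that, under WCP, an established formalism is a counterpart at polynomial cost in both directions.

Lehtonen, Wallner and Järvisalo [15, 16] had already shown that preferences raise the complexity of flat ABA. In particular, they prove that credulous admissible acceptance is $\Sigma_2^p$-complete, and they treat stable semantics. We claim no novelty for such bounds on unrestricted ABA⁺. Theorem 11 adds that the entire table holds under WCP, with one preference.

### 8.3 ADFs and Circuits

Projecting away auxiliary symbols is standard in the study of translations [11]. Brewka, Dunne and Woltran [5] translate ADFs into AA for particular semantics. Definition 1 concerns all complete outcomes together with their order.

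The exchange step of Lemma 3 appears in the proof of the Fundamental Lemma in [8]. Representing a gate by two positive sentences, and Tseitin's encoding of a computation by a formula, are standard devices. The use of undetermined selectors to express the clique problem, and the link between three-valued evaluation and monotone circuits, come from the work of Ikenmeyer et al. [13] on hazard-free circuits.

## 9 Concluding Remarks

For finite flat frameworks under Weak Contraposition, attack reversal has the expressive power of ADFs, up to polynomial-time simulation. All of this power is available from one preference. ADF solvers can therefore evaluate these frameworks without enumerating deductions. On the other hand, no sound and complete system of dispute derivations for grounded ABA⁺ can always provide short, efficiently checkable proofs unless NP = coNP, even under Contraposition.

Two limits of the results suggest further work. The translation of section 6 can represent one complete interpretation by several complete sets, and we do not know whether a polynomial-size order isomorphism exists in that direction. We also do not characterise ABA⁺ frameworks that are non-flat or that violate Weak Contraposition.

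## Appendix A. Proofs

### Proof of Proposition 8

Let $D$ have statement set $N$, with $|N|=n$. Merge its conditions into one circuit of fan-in at most two, with input gates $N$ and output gates $o_s$. We may assume that some gate is not an input.

The new ADF has statements $s$ and $s'$ for $s\in N$, a statement $y_g$ for each gate $g$, and a statement $l_i$ for each literal $l$ of $D$ and $1\le i\le n$. We use the following abbreviations.

- For $l=s^1$, the expressions $l_0$, $y[l]$ and $o[l]$ stand for $s$, $y_s$ and $y_{o_s}$. For $l=s^0$ they stand for the negations of these.
- For an input gate $s$, put $f_s=s$. For any other gate $g$, let $f_g$ apply the operation of $g$ to the $y$-statements of its predecessors.
- Put $\delta=\bigvee_{s\in N}(s\oplus s')$, and
$$\mathit{ok}_i=\bigwedge_{g\notin N}(y_g\leftrightarrow f_g)\ \wedge\ \bigwedge_l(l_i\to y[l]).$$

The acceptance conditions are these formulas of polynomial size:

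| Statement | Condition |
|---|---|
| $s'$ | $s$ |
| $y_g$ | $f_g\oplus\delta$ |
| $s$ | $(\mathit{ok}_0\wedge y_{o_s})\vee(\neg\mathit{ok}_0\wedge s)$ |
| $l_{i+1}$ | $\mathit{ok}_i\to o[l]$ |

We solve the fixed-point equations for an interpretation whose restriction to $N$ is a given $v$. Throughout, $\Gamma$ is the operator of $D$. Each $s'$ must have the same status as $s$.

*Suppose $v$ is not total.* In any total extension, $\delta$ can be given either value by changing only undecided primed statements. So the equations for the $y_g$ hold iff all of them are undecided.

With the $y_g$ undecided, every $\mathit{ok}_i$ can be falsified, whatever values the other statements take. The possible values of the condition of $s$ are thus the values $C_s(x)$ and $x(s)$, for total $x\supseteq v$. The equations on $N$ therefore say that $v=v\cap\Gamma(v)$, that is, $v$ is admissible.

The condition of $l_{i+1}$ can always be made true, so $l_{i+1}$ is not false. Put $v_0=v$, and for $i\ge1$ let $v_i$ be the set of $l$ with $l_i$ true. Suppose $v_i$ is consistent. Then $\mathit{ok}_i$ can be satisfied with circuit input $x$ iff $x\supseteq v_i$. (For $i\ge1$, make the undecided $l_i$ false.) So $l_{i+1}$ is true if $l\in\Gamma(v_i)$ and undecided otherwise. By induction, $v_i=\Gamma^i(v)$.

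*Suppose $v$ is total.* Then $\delta$ is false. By induction on gates, the $y_g$ must record the computation on $v$. So $\mathit{ok}_0$ is true, and the equations on $N$ say that $v=\Gamma(v)$. Given this, induction on $i$ shows that $l_i$ is true for $l\in v$ and false otherwise.

There is thus exactly one complete interpretation $E_v$ for each admissible $v$, and there are no others. By the descriptions above, $E_v$ is monotone in $v$ and is total iff $v$ is. Represent $l$ by the literal "$l_n$ is true" and apply Lemma 7. ∎

### Proof of Theorem 12

We use the following theorem of Alon and Boppana [1]. For $k=\lfloor\frac14(m/\log m)^{2/3}\rfloor$, every monotone circuit deciding whether an $m$-vertex graph has a $k$-clique has size $2^{\Omega((m/\log m)^{1/3})}$.

**The framework.** The construction works for any $2\le k\le m$, and $F_m$ uses the value of $k$ above. The assumptions are:

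- $\tau$ and $q$;
- $x_e$ and $y_e$ for each unordered pair $e$ of distinct vertices;
- $z_{j,u}$ for each *slot* $j\in\{1,\dots,k\}$ and vertex $u$.

Put $\tau$ at the top, $q$ at the bottom, and all other assumptions on one level between them.

A *triple* for slots $j<j'$ is a set $\{z_{j,u},z_{j',u'},y_{uu'}\}$ with $u\ne u'$. A *selection* is the union of one triple for each pair of slots. The *conflicts* are the sets

$$\{x_e,y_e\},\qquad \{\tau,z_{j,u},z_{j,u'}\}\ \ (u\neq u'),\qquad \{q\}\cup B\ \ (B\text{ a selection}).$$

We give each assumption a fresh contrary, and choose rules so that the supports of $\overline\alpha$ are exactly the sets $K\setminus\{\alpha\}$ for conflicts $K\ni\alpha$. Contraposition is then immediate.

For the first two kinds of conflict, list the rules $\overline\alpha\leftarrow K\setminus\{\alpha\}$. For the third kind, take $p_{jj'}\leftarrow T$ for each triple $T$ for $j,j'$, and one rule deriving $\overline q$ from all the $p_{jj'}$. Further, for each $y$- or $z$-assumption $\alpha$ and each triple $T$ for $j,j'$, take:

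- the rule $p^\alpha_{jj'}\leftarrow T\setminus\{\alpha\}$;
- if $\alpha\in T$, a rule deriving $\overline\alpha$ from $q$, the members of $T\setminus\{\alpha\}$, and the sentences $p^\alpha_{ii'}$ for all other pairs of slots.

These rules have the required supports and polynomial total size.

**Some complete sets.** The deduction $K\setminus\{\alpha\}\vdash\overline\alpha$ is normal iff $\alpha$ is on the lowest level met by $K$. So the normal attacks are generated by those between $x_e$ and $y_e$, those from $\{\tau,z_{j,u'}\}$ on $z_{j,u}$, and those from selections on $q$. A set omitting $q$ is reverse-attacked only through $\tau$, and exactly when it contains two $z$-assumptions for one slot.

For a set $Z$ of vertex pairs, let $H_Z$ be the graph whose non-edges are $Z$. Let $S_Z$ consist of $\tau$, the $x_e$ with $e\in Z$, and also $q$ if $H_Z$ has no $k$-clique. This set is monotone in $Z$.

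Let $S$ be $\{\tau\}\cup\{x_e:e\in Z\}$, with or without $q$. Then $S^+=\{y_e:e\in Z\}$. The set $S$ defends $\tau$, defends no $y$- or $z$-assumption, and defends $x_e$ iff $e\in Z$. A selection escapes attack by $S$ iff it uses one vertex per slot and only edges of $H_Z$. Such a selection exists iff $H_Z$ has a $k$-clique.

Hence $\mathit{Def}(S)=S_Z$. By Lemma 5, $S_Z$ is complete. Since every complete set contains $\tau$,

$$S_Z\text{ is the only complete set between }\{x_e:e\in Z\}\text{ and }S_Z.\tag{3}$$

**The circuit.** Let a discarding framework $G$ of size $M$ simulate $F_m$, with maps $\pi$ and $\iota$. Write $\mathit{Def}_G$ for its operator (1), and put

$$I_Z=\bigcup_{e\in Z}\iota(S_{\{e\}}).$$

As a union of fixed points, $I_Z$ satisfies $I_Z\subseteq\mathit{Def}_G(I_Z)$. Monotonicity of $\iota$ gives $I_Z\subseteq\iota(S_Z)$. So the iterates of $\mathit{Def}_G$ on $I_Z$ increase and stay inside $\iota(S_Z)$. After $M$ steps they reach a conflict-free fixed point $J_Z$, which is a complete set of $G$.

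The set $\pi(J_Z)$ is complete in $F_m$, contains $x_e$ for each $e\in Z$, and lies inside $S_Z$. By (3), it equals $S_Z$. Therefore

$$q\in\pi(J_Z)\iff H_Z\text{ has no }k\text{-clique}.\tag{4}$$

Unrolling forward chaining gives a monotone circuit of size polynomial in $M$ for $\mathit{Cn}$ in $G$, and hence for $X\mapsto X^+$. Its dual, obtained by exchanging AND with OR and $0$ with $1$, computes $O\mapsto\mathcal A\setminus(\mathcal A\setminus O)^+$, where $\mathcal A$ is the set of assumptions of $G$. By (1), the composition of the two circuits computes $\mathit{Def}_G$.

The maps $Z\mapsto I_Z$ and $\pi$ need only disjunctions. So the left side of (4) is computed from $Z$ by a monotone circuit of size polynomial in $M+m$. The dual of this circuit decides, from the edges of a graph, whether it has a $k$-clique. The Alon–Boppana theorem gives the bound on $M$.

**Hardness.** Given a graph $H$ on $m$ vertices and $2\le k\le m$, repeat the construction with two changes. Omit the $x_e$ and their conflicts, and keep only those $y_e$ and triples that correspond to edges of $H$.

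Contraposition still holds. Now $\tau$ and the $y_e$ are unattacked. The set they form, with or without $q$, normally attacks nothing and defends no $z$-assumption. It defends $q$ iff $H$ has no $k$-clique. So $q$ is in the grounded set iff $H$ has no $k$-clique, which proves coNP-hardness. Membership follows from Theorem 11. ∎

## References

1. N. Alon and R. B. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1987.
2. L. Amgoud and S. Vesic. Rich preference-based argumentation frameworks. *International Journal of Approximate Reasoning* 55, 2014.
3. Z. Bao, K. Čyras and F. Toni. ABAplus: Attack reversal in abstract and structured argumentation with preferences. *PRIMA*, 2017.
4. A. Bondarenko, P. M. Dung, R. A. Kowalski and F. Toni. An abstract, argumentation-theoretic approach to default reasoning. *Artificial Intelligence* 93, 1997.
5. G. Brewka, P. E. Dunne and S. Woltran. Relating the semantics of abstract dialectical frameworks and standard AFs. *IJCAI*, 2011.
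6. G. Brewka, S. Ellmauthaler, H. Strass, J. P. Wallner and S. Woltran. Abstract dialectical frameworks revisited. *IJCAI*, 2013.
7. G. Brewka and S. Woltran. Abstract dialectical frameworks. *KR*, 2010.
8. K. Čyras and F. Toni. ABA⁺: Assumption-based argumentation with preferences. arXiv:1610.03024, 2016.
9. Y. Dimopoulos, W. Dvořák, M. König, A. Rapberger, M. Ulbricht and S. Woltran. Redefining ABA⁺ semantics via abstract set-to-set attacks. *AAAI*, 2024.
10. P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 1995.
11. W. Dvořák and S. Woltran. On the intertranslatability of argumentation semantics. *Journal of Artificial Intelligence Research* 41, 2011.
12. J. Heyninck, P. Pardo and C. Straßer. Assumption-based approaches to reasoning with priorities. arXiv:1709.07255, 2017.
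13. C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov and K. Sreenivasaiah. On the complexity of hazard-free circuits. *STOC*, 2018. arXiv:1711.01904.
14. T. Lehtonen, A. Rapberger, F. Toni, M. Ulbricht and J. P. Wallner. Instantiations and computational aspects of non-flat assumption-based argumentation. arXiv:2404.11431, 2024.
15. T. Lehtonen, J. P. Wallner and M. Järvisalo. Declarative algorithms and complexity results for assumption-based argumentation. *Journal of Artificial Intelligence Research* 71, 2021.
16. T. Lehtonen, J. P. Wallner and M. Järvisalo. Harnessing incremental answer set solving for reasoning in assumption-based argumentation. arXiv:2108.04192, 2021.
17. S. Modgil and H. Prakken. A general account of argumentation with preferences. *Artificial Intelligence* 195, 2013.
18. H. Strass and J. P. Wallner. Analyzing the computational complexity of abstract dialectical frameworks via approximation fixpoint theory. *Artificial Intelligence* 226, 2015.
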